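# Overlap and the Spectrum of Product Kernels in Affine Model Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine model transfer multiplies a function of the source features by a function of the input. Its excess risk bound depends on the eigenvalue decay of a Hadamard product of two Gram matrices, and it has been suggested that this decay accelerates when features and input overlap. This paper identifies what overlap changes. For normalized kernels, dependence never gives a better decay exponent than independence, and it can give a worse one. For Matérn kernels and marginals with densities, the exponent does not depend on the joint law at all. Overlap acts instead on the leading constant and on a logarithmic factor. We compute both through Weyl laws that allow singular joint laws, including features that are a function of the input. When one kernel is rougher than the other, the constant is a conditional Rényi entropy in exponential form. When they are equally rough, the logarithmic term detects only the absolutely continuous part of the joint law, and on lower-dimensional supports it gives way to two conditional terms. The laws hold for empirical eigenvalues of index up to $o(n)$ and yield the exact asymptotic minimax risk.

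## 1 Introduction

Hypothesis transfer learning reuses the output of a source model when target data are scarce [1]. Minami, Fukumizu, Hayashi and Yoshida [2] derived for this purpose the model class $g_1(f_s)+g_2(f_s)g_3(x)$, where $x$ is the input and $f_s$ denotes the source features. When $g_2$ and $g_3$ are modeled with kernels $k_2$ and $k_3$, their excess risk bound involves the Hadamard product $K_2\circ K_3$ of the two Gram matrices. Eigenvalues of order $j^{-1/s}$ contribute a term of order $n^{-1/(1+s)}$.

The authors of [2] leave open how this spectrum relates to those of $K_2$ and $K_3$. They suggest, with numerical support, that $s$ decreases as features and input share more information. Classical tensor product results do not settle the matter, because they assume independence. In transfer learning the joint law is usually singular.

We ask which quantity of the joint law the spectrum measures. Write $U$ for the source features and $X$ for the input. Suppose that $k_2$ is a Matérn kernel, that $U$ has density $\rho_2$, and that $k_3$ is any bounded kernel with a smaller decay exponent. We show that the number of eigenvalues above $\lambda$ satisfies
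$$
N(\lambda)\sim c_2\,\lambda^{-s}\int \rho_2(u)^s\,\operatorname{tr}\Sigma_{3|u}^{\,s}\,du ,
$$
where $c_2$ and $s$ depend only on $k_2$, and $\Sigma_{3|u}$ is the kernel covariance operator of $X$ given $U=u$. Nothing is assumed about the dependence between $U$ and $X$.

Our contributions are the following.

- We find the exact range of the exponent of a product of normalized kernels. Independence always attains the minimum.
- We prove the formula above under a sharp summability condition. It implies that independence always maximizes the constant if and only if $U$ is uniformly distributed on some set.
- For equally rough kernels, we determine the coefficient of $\lambda^{-s}\log(1/\lambda)$ for every joint law. On lower-dimensional supports the logarithm disappears. There we give sharp bounds on the constant, and its value when one conditional law has no atoms.
- We transfer these laws to finite Gram matrices and to the minimax risk, including the constants.

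## 2 Product Kernels under Dependence

### 2.1 Setting

Let $P$ be the law of $(U,X)$. We interpret overlap as statistical dependence, since rotating the features changes their span but leaves the Gram matrix of an isotropic kernel unchanged.

All spaces are standard Borel. All kernels are bounded and measurable, with separable feature spaces. A kernel is *normalized* if its diagonal equals one. Let $\Phi_2,\Phi_3$ be the feature maps, put $\Phi=\Phi_2(U)\otimes\Phi_3(X)$, and define
$$
\Sigma_2=\mathbb E[\Phi_2\Phi_2^*],\qquad \Sigma_3=\mathbb E[\Phi_3\Phi_3^*],\qquad \Sigma=\mathbb E[\Phi\Phi^*],\qquad \Sigma_{3|u}=\mathbb E[\Phi_3\Phi_3^*\mid U=u].
$$
Define $\Sigma_{2|x}$ symmetrically. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, and let $N(\lambda)=\#\{j:\lambda_j>\lambda\}$. For another operator $A$ we write $N(\lambda;A)$. Given $n$ independent observations, $\hat\lambda_j$ is the $j$-th eigenvalue of $\frac1n\big(k_2(U_i,U_l)k_3(X_i,X_l)\big)_{i,l}$.

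The *exponent* of $A$ is $\inf\{s>0:\operatorname{tr}A^s<\infty\}$. Equivalently, it is the infimum of the $s$ for which the eigenvalues are $O(j^{-1/s})$. The exponents of $\Sigma_2,\Sigma_3,\Sigma$ are denoted $s_2,s_3,s_{23}$. The last corresponds to the quantity called $s_2$ in [2, Theorem 4.4].

**Definition 2.1.** A *Sobolev kernel of index* $s\in(0,1)$ is a normalized kernel on $[0,1)^d$ of the form
$$
k(u,u')=(2\pi)^{-d}\int e^{i\xi\cdot(u-u')}\hat k(\xi)\,d\xi,
$$
where $\hat k$ is even, positive and continuous, and $\hat k(\xi)\sim b|\xi|^{-d/s}$ as $|\xi|\to\infty$ for some $b>0$. Its *Weyl constant* is $c=(2\pi)^{-d}\omega_d b^s$, where $\omega_d$ is the volume of the unit ball.

The Matérn kernel of smoothness $\nu$ has index $d/(2\nu+d)$. Any bounded domain can be placed in the cube by rescaling. When $k_2$ or $k_3$ is a Sobolev kernel, we write $d_2,d_3$ for the dimension and $c_2,c_3$ for the Weyl constant. The Lebesgue densities of the absolutely continuous parts of the laws of $U$, $X$ and $(U,X)$ are $\rho_2$, $\rho_3$ and $\rho_{23}$. Set
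$$
W_2=c_2\int\rho_2(u)^s\operatorname{tr}\Sigma_{3|u}^{\,s}\,du,\qquad
W_3=c_3\int\rho_3(x)^s\operatorname{tr}\Sigma_{2|x}^{\,s}\,dx .
$$

### 2.2 Relation to Existing Results

Widom [3] found the eigenvalue asymptotics of a single stationary kernel. The theory of Birman, Solomyak and Borzov, presented in [4], treats Sobolev spaces with general measures and shows that singular parts are negligible. We follow its strategy of combining a uniform estimate with a calculation on step functions.

For independent variables, $\Sigma=\Sigma_2\otimes\Sigma_3$, and the asymptotics are due to Karol', Nazarov and Nikitin [5]. See [6] for sharp remainders in the pseudodifferential case. Battisti [7] proved Weyl laws for bisingular operators on products of closed manifolds, where operator-valued symbols and logarithmic terms also occur. That theory requires smooth symbols, which here would correspond to a smooth joint density. Theorems 3.2 and 3.4 need neither independence nor a joint density. We know of no earlier counterpart of Theorem 3.5.

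Without assumptions on dependence, the basic known result is the majorization theorem of Bapat and Sunder [8], recently applied to product kernels in [9]. It gives the lower bound in Proposition 3.1. Hadamard products are used to define joint Rényi entropies in [10], and kernel von Neumann entropies on product spaces are studied in [11]. The log-determinant in our proofs is the information gain of Gaussian process regression, whose diminishing-returns property is well known [12].

Convergence of Gram spectra is studied in [13, 14]. Our sample result has relative error tending to zero and assumes no bounds on eigenfunctions. Our risk calculation uses Pinsker's method [15] together with a pilot estimator, a familiar device in random-design regression [16].

## 3 Theoretical Results

We first treat the exponent, then the leading term, and finally finite samples. All proofs are in the Supplementary Material. Limits are taken as $\lambda\downarrow0$ and $t\to\infty$.

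### 3.1 The Decay Exponent

**Proposition 3.1.** *Let $k_2,k_3$ be normalized, with $s_2,s_3<1$. Then $s_{23}<1$ and*
$$
\max\{s_2,s_3\}\le s_{23},\qquad \frac{s_{23}}{1-s_{23}}\le\frac{s_2}{1-s_2}+\frac{s_3}{1-s_3}.
$$
*Independence attains the lower bound. For any $s_2,s_3\in(0,1)$, there are fixed kernels and marginals whose couplings attain every value in this range.*

Overlap therefore cannot improve on the exponent of independent features. Any advantage over independence must appear at a finer scale.

### 3.2 One Dominant Kernel

**Theorem 3.2.** *Let $k_2$ be a Sobolev kernel of index $s$, and let $k_3$ be any kernel with $\operatorname{tr}\Sigma_3^s<\infty$. For every joint law, $W_2<\infty$ and*
$$
\lambda^sN(\lambda)\to W_2 .
$$

The roles of the two kernels can be exchanged. The summability condition holds automatically if $k_3$ is a Sobolev kernel of smaller index, by Lemma A.2. It cannot be weakened: if it fails and $\int\rho_2>0$, then under independence
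$$
\lambda^sN(\lambda)=\lambda^s\sum_jN(\lambda/\beta_j;\Sigma_2)\to\infty,
$$
where $\beta_j$ are the eigenvalues of $\Sigma_3$.

If $U$ has a density, comparison with the case $k_3\equiv1$ gives
$$
\frac{N(\lambda)}{N(\lambda;\Sigma_2)}\to\Omega:=\frac{\int\rho_2^s\operatorname{tr}\Sigma_{3|u}^{\,s}\,du}{\int\rho_2^s\,du}.
$$
For normalized $k_3$, the number $(1-s)^{-1}\log\Omega$ is a conditional Rényi entropy of order $s$. It measures the variation of $\Phi_3(X)$ that remains once $U$ is known.

**Corollary 3.3.** *In Theorem 3.2, suppose that $k_3$ is normalized and $U$ has a density.*

1. *$\Omega\ge1$, with equality if and only if $U$ determines $\Phi_3(X)$ up to sign. Under independence, $\Omega=\operatorname{tr}\Sigma_3^s$.*
2. *If $X\to U\to U'$ is a Markov chain and each of $U,U'$ is uniform on some set, then $\Omega(U)\le\Omega(U')\le\operatorname{tr}\Sigma_3^s$.*
3. *Suppose that $U$ is not uniform on any set and $|k_3(x_0,x_1)|<1$. Then there is a variable $X\in\{x_0,x_1\}$, dependent on $U$, for which $\Omega>\operatorname{tr}\Sigma_3^s$.*

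Part 2 is a rigorous form of the intuition in [2]: more informative features give a smaller product space. Part 3 shows that the uniformity assumption is necessary.

### 3.3 Two Equally Rough Kernels

**Theorem 3.4.** *Let $k_2,k_3$ be Sobolev kernels of the same index $s$. For every joint law,*
$$
\frac{\lambda^sN(\lambda)}{\log(1/\lambda)}\to s\,c_2c_3\iint\rho_{23}(u,x)^s\,du\,dx .
$$

This limit is zero whenever $U$ is a function of $X$, so we look at the next order. For a subset $F$ of a unit cube, let $v_r(F)$ be the total volume of the dyadic cubes of side $2^{-r}$ that meet $F$. Call $P$ *thin* if it is carried by a set $F$ with
$$
\sum_{r\ge0}v_r(F)^{1-s}<\infty .
$$
Every set of upper box dimension less than $d_2+d_3$ qualifies. In particular, $P$ is thin if $U$ is a Hölder function of $X$, or if $U$ and $X$ share one coordinate. Put $\kappa=\pi/\sin(\pi s)$.

**Theorem 3.5.** *In Theorem 3.4, suppose that $P$ is thin. Then $W_2,W_3<\infty$ and $N(\lambda)=O(\lambda^{-s})$. Moreover:*

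1. *All limit points of $\log\det(I+t\Sigma)/(\kappa t^s)$ lie in the interval*
$$
\Big[\big(W_2^{1/s}+W_3^{1/s}\big)^s,\ W_2+W_3\Big].
$$
2. *If the conditional law of $X$ given $U$ is almost surely atomless, then*
$$
\lambda^sN(\lambda)\to W_2+W_3 .
$$
*The same holds with $U$ and $X$ exchanged.*
3. *If $U=X$ and $k_2=k_3$, then $\lambda^sN(\lambda)\to2^sW_2$, the lower endpoint.*

The two terms count functions that oscillate rapidly in one variable and slowly in the other. Functions that oscillate rapidly in both produce the logarithm in Theorem 3.4, and they are negligible on a thin support. In part 2 the two remaining families are asymptotically orthogonal. In part 3 they coincide.

### 3.4 Gram Matrices and Minimax Risk

Consider $y=h(U,X)+\epsilon$ with independent noise $\epsilon\sim\mathcal N(0,\sigma^2)$ and known $P$ and $\sigma>0$. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $k_2k_3$, and define
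$$
\mathcal R_n=\inf_{\hat h}\sup_{\|h\|_{\mathcal H}\le1}\mathbb E\|\hat h-h\|_{L^2(P)}^2 .
$$

**Theorem 3.6.** *Suppose that one of Theorems 3.2, 3.4, 3.5(2) or 3.5(3) applies and gives a limit $W>0$.*

1. *If $j\to\infty$ and $j/n\to0$, then $\hat\lambda_j/\lambda_j\to1$ in probability.*
2. *Put $W_n^*=W\log n/(1+s)$ in the case of Theorem 3.4, and $W_n^*=W$ otherwise. Then*
$$
\mathcal R_n\sim\Big(\frac{1+s}{s}\Big)^{\frac{s}{1+s}}\Big(\frac{\sigma^2W_n^*}{(1+2s)\,n}\Big)^{\frac1{1+s}} .
$$

In the setting of Corollary 3.3, multiplying $k_2$ by $k_3$ thus multiplies the asymptotic minimax risk by exactly $\Omega^{1/(1+s)}$.

## 4 Case Studies

### 4.1 Features Computed from the Input

Let $U=f_s(X)$ for an arbitrary bounded measurable $f_s$, and let $X$ have a density on a cube. Take Matérn kernels with $d_2/\nu_2<d_3/\nu_3$. This holds, for example, when the smoothness parameters agree and there are fewer features than inputs.

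Now $k_3$ dominates and $\Sigma_{2|x}$ has rank one, so $\Omega=1$. The product kernel has the same leading eigenvalue asymptotics and asymptotic minimax risk as $k_3$ alone, even if $f_s$ is discontinuous.

### 4.2 Shared Coordinates

The following model formalizes the overlap experiment in [2, Section B.1]. Let $U$ and $X$ be uniform on $[0,1)^D$, with their first $d$ coordinates equal and all remaining coordinates independent. Let $k_2$ be a Matérn kernel of index $s$, and put
$$
\Omega_d=\mathbb E\operatorname{tr}\big(\mathbb E[\Phi_3\Phi_3^*\mid\text{first $d$ coordinates of }X]\big)^s .
$$
By Jensen's inequality, $\Omega_d$ is nonincreasing in $d$. If $k_3$ is linear, Gaussian or a smoother Matérn kernel, then $N(\lambda)\sim c_2\Omega_d\lambda^{-s}$. If $k_3=k_2$, then
$$
N(\lambda)\sim
\begin{cases}
s\,c_2^2\,\lambda^{-s}\log(1/\lambda),&d=0,\\
2c_2\Omega_d\,\lambda^{-s},&1\le d<D,\\
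2^sc_2\,\lambda^{-s},&d=D.
\end{cases}
$$
Complexity decreases with $d$, in agreement with the trend reported in [2], but the exponent stays fixed. That experiment fits the exponent at $n=100$ with a prescribed prefactor, so a change in the constant can appear as a change in the exponent.

### 4.3 Noisy Overlap

Let $k_2$ be a Sobolev kernel and let $U$ have a density. Let $X=m(U)+\xi$, where $m$ is bounded and $\xi$ is an independent Gaussian vector with covariance eigenvalues $a_i>0$. Take $k_3(x,x')=e^{-|x-x'|^2/2}$.

By [17, Section 4.3.1], the eigenvalues of $\Sigma_{3|u}$ are $\prod_i(1-b_i)b_i^{n_i}$ for integers $n_i\ge0$, where $b_i=2a_i/(1+2a_i+\sqrt{1+4a_i})$. The density of $X$ is dominated by a multiple of a Gaussian density, so $\operatorname{tr}\Sigma_3^s<\infty$. Hence
$$
\Omega=\prod_i\frac{(1-b_i)^s}{1-b_i^s}.
$$
Here the cost of the product depends on the joint law only through the covariance left unexplained by the features.

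## 5 Conclusions

For Matérn kernels and marginals with densities, overlap leaves the decay exponent of the product unchanged. It changes an explicit constant and can remove one logarithmic factor. Both effects carry over to Gram matrices and to the minimax risk.

Some cases are only partly resolved. If the marginal of the dominant kernel is singular, Theorem 3.2 gives only $N(\lambda)=o(\lambda^{-s})$. For equal indices, we do not determine the exact order for singular laws that are not thin. For thin laws whose two conditional laws both have atoms, we generally have only the bounds of Theorem 3.5(1).

---

# Supplementary Material

## A Auxiliary Results

Constants $C$ may change between occurrences, and $|\mu|$ is the mass of a finite measure $\mu$. For a positive trace-class operator $A$, let
$$
\Gamma(A)=\log\det(I+A).
$$
This functional is increasing and concave. It satisfies $\Gamma(LL^*)=\Gamma(L^*L)$, $\Gamma(A)\le\operatorname{tr}A$, and $N(\lambda;A)\log2\le\Gamma(A/\lambda)$.

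We write $\Gamma(k,\mu)$ for its value at the integral operator of $k$ on $L^2(\mu)$. This equals its value at the corresponding covariance operator. Note that $\Gamma(k\cdot(\phi\otimes\phi),\mu)=\Gamma(k,\phi^2\mu)$.

We use three classical results.

- **Widom's theorem [3].** For a Sobolev kernel and Lebesgue measure on a cube $V$, the eigenvalue counting function is asymptotic to $c\operatorname{vol}(V)\lambda^{-s}$.
- **The Valiron–Titchmarsh theorem [18, Chapter 7].** Let $0<s<1$, $W\ge0$, and $R(t)=t^s$ or $t^s\log t$. Then $N(1/t;A)/R(t)\to W$ if and only if $\Gamma(tA)/R(t)\to\kappa W$. The case $W=0$ follows directly from $\Gamma(tA)=\int_0^\infty N(\lambda;A)\,t(1+t\lambda)^{-1}d\lambda$.
- **Wavelet bases [19].** Sufficiently smooth, compactly supported orthonormal wavelets, multiplied by $2^{-i\alpha}$ at level $i\ge0$, form a Riesz basis of $H^\alpha(\mathbb R^d)$. Level zero includes the scaling functions.

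By the second result, it suffices to prove each Weyl law for $\Gamma(t\Sigma)$.

**Lemma A.1.** *The quantity $\delta(A_1,\dots,A_L)=\sum_l\Gamma(A_l)-\Gamma(\sum_lA_l)$ is nonnegative and nondecreasing in each argument.*

*Proof.* It vanishes at zero. Its derivative in $A_l$ along $E\succeq0$ is
$$
\operatorname{tr}\Big[\Big((I+A_l)^{-1}-\big(I+\textstyle\sum_iA_i\big)^{-1}\Big)E\Big]\ge0 .\qquad\square
$$

Consequently, $\Gamma(k,\mu)$ is subadditive both in $k$ and in $\mu$. The trace bound extends this to countable sums. In particular,
$$
k\preceq\sum_l\phi_l\otimes\phi_l\quad\Longrightarrow\quad\Gamma(k,\mu)\le\sum_l\log\Big(1+\int\phi_l^2\,d\mu\Big).\tag{S.1}
$$

**Frequency decomposition.** On $\mathbb R^d$, the RKHS of a Sobolev kernel is $H^{d/(2s)}$ with an equivalent norm. Let $(\psi_{il})$ be its wavelet Riesz basis and $(\psi_{il}^*)$ the dual basis. The feature map is
$$
u\mapsto\sum_{i,l}\psi_{il}(u)\psi_{il}^*.
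$$
Discard the wavelets that vanish on the unit cube, which leaves finitely many per level. Let $\Pi_J$ be the orthogonal projection onto the span of the remaining $\psi_{il}^*$ with $i<J$.

Applying $\Pi_J$ and $I-\Pi_J$ to the feature map splits the kernel as $k=k^{<J}+k^{\ge J}$. The first part has finite rank, is zero for $J=0$, and increases to $k$. The upper Riesz bound gives
$$
k^{\ge J}\preceq C\sum_{i\ge J}\sum_l\psi_{il}\otimes\psi_{il}.
$$
With $M=2^{id}$, we have $\sum_l\psi_{il}^2\le CM^{1-1/s}$ pointwise. For $r\le i$, at most $CMv_r(F)$ wavelets of level $i$ are nonzero somewhere on $F$.

We also use two elementary inequalities. If at most $m$ nonnegative numbers $a_l$ have sum at most $a$, then $\sum_l\log(1+a_l)\le m\log(1+a/m)$. For $v,t>0$,
$$
\sum_{M\in2^{\mathbb Z}}vM\log\big(1+tM^{-1/s}/v\big)\le Cv^{1-s}t^s.\tag{S.2}
$$
To verify (S.2), substitute $M=(t/v)^sy$. The function $y\log(1+y^{-1/s})$ has uniformly bounded sums over geometric progressions of ratio two, because $s<1$.

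**Lemma A.2.** *For a Sobolev kernel of index $s$, $\Gamma(k,\mu)\le C|\mu|^s$ for every $\mu$. If $\mu$ is singular, then $\Gamma(k,t\mu)=o(t^s)$.*

*Proof.* Let $\mu$ be carried by $F$, and apply (S.1) to the wavelet expansion. With $v=v_r(F)$, a level $i\ge r$ contributes at most $CvM\log(1+|\mu|M^{-1/s}/v)$. By (S.2), these levels contribute at most $Cv^{1-s}|\mu|^s$ in total. Taking $r=0$ proves the first claim.

For the measure $t\mu$, the levels below a fixed $r$ contribute $O(\log t)$. If $F$ is compact and Lebesgue-null, then $v_r(F)\to0$, so $\Gamma(k,t\mu)=o(t^s)$. Any singular measure is carried by such a set up to an arbitrarily small mass. The first claim controls that remainder. $\square$

**Lemma A.3.** *Let $k_2$ be a Sobolev kernel of index $s$, and let $\mu$ be a finite measure on pairs $(u,x)$.*

1. *For any $k_3$, with $C$ depending only on $k_2$,*
$$
\Gamma(k_2k_3,\mu)\le C\operatorname{tr}\Big(\int\Phi_3\Phi_3^*\,d\mu\Big)^s.\tag{S.3}
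$$
2. *If $k_3$ is also Sobolev of index $s$ and $\mu$ is carried by $F$, then*
$$
\Gamma(k_2^{\ge J}k_3^{\ge J},\mu)\le C\sum_{r\ge J}\min\big\{v_r(F)^{1-s}|\mu|^s,\ 2^{-r(1/s-1)}|\mu|\big\}.\tag{S.4}
$$
*In particular,*
$$
\Gamma(k_2k_3,\mu)\le C|\mu|^s\log(2+|\mu|).\tag{S.5}
$$

*Proof.* For part 1, let $\phi_j$ be the coordinates of $\Phi_3$ in an eigenbasis of $\int\Phi_3\Phi_3^*d\mu$. Then $k_3=\sum_j\phi_j\otimes\phi_j$, and the mass of $\phi_j^2\mu$ is the $j$-th eigenvalue. Subadditivity gives $\Gamma(k_2k_3,\mu)\le\sum_j\Gamma(k_2,\phi_j^2\mu)$. Apply Lemma A.2 to the $u$-marginal of each $\phi_j^2\mu$.

For part 2, the Schur product theorem lets us apply (S.1) to products of wavelets at levels $i,j\ge J$. Put $M=2^{id_2+jd_3}$ and $r=\min\{i,j\}$. At most $CMv_r(F)$ of these products are nonzero on $F$, and their squares sum to at most $CM^{1-1/s}$.

For fixed $r$, each power of two occurs at most twice as a value of $M$, and $M\ge2^r$. Thus (S.2) gives the first entry of the minimum, and $\log(1+a)\le a$ gives the second. For (S.5), take $J=0$, use the first entry for $r\le s\log_2(2+|\mu|)$, and use the second for larger $r$. $\square$

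## B Proofs

### B.1 Proof of Proposition 3.1

Let $\tau_2(m),\tau_3(m),\tau_{23}(m)$ be the sums of the eigenvalues beyond the $m$-th. For an operator of exponent $s$, the number $D=s/(1-s)$ is the infimum of the $D'$ for which $\tau(m)=O(m^{-1/D'})$. Define $D_2,D_3,D_{23}$ in this way.

*Lower bound.* We give the majorization argument of [8] in operator form. Let $S$ and $T$ be the integral operators of $k_2$ and $k_2k_3$ on $L^2(P)$. Let $E_j$ be multiplication by the $j$-th coordinate of $\Phi_3$. Then $T=\sum_jE_jSE_j$ and $\sum_jE_j^2=I$.

For a projection $\Pi$ of rank $m$, the operator $\sum_jE_j\Pi E_j$ lies between $0$ and $I$ and has trace $m$. Hence $\operatorname{tr}(\Pi T)\le1-\tau_2(m)$, so $\tau_{23}\ge\tau_2$. Likewise $\tau_{23}\ge\tau_3$. Under independence, $\operatorname{tr}\Sigma^s=\operatorname{tr}\Sigma_2^s\operatorname{tr}\Sigma_3^s$, which gives $s_{23}=\max\{s_2,s_3\}$.

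*Upper bound.* Let $\Pi,\Pi'$ project onto the leading $m,m'$ eigenvectors of $\Sigma_2,\Sigma_3$. Since
$$
I-\Pi\otimes\Pi'\preceq(I-\Pi)\otimes I+I\otimes(I-\Pi'),
$$
normalization gives $\tau_{23}(mm')\le\tau_2(m)+\tau_3(m')$. Take $m=\lceil r^{D_2+\varepsilon}\rceil$ and $m'=\lceil r^{D_3+\varepsilon}\rceil$. The right side is then $O(1/r)$, so $D_{23}\le D_2+D_3+2\varepsilon$.

*Attainment.* Use the kernels $\mathbf 1\{u=u'\}$ and $\mathbf 1\{x=x'\}$, whose eigenvalues are the probabilities of the atoms. Draw $L\ge1$ with $\Pr(L=l)=2^{-l}$. Let $U$ consist of $L$ and $\lfloor D_2L\rfloor$ fair bits, and let $X$ consist of $L$ and $\lfloor D_3L\rfloor$ fair bits. The series $\sum_l2^{Dl(1-s)-ls}$ converges exactly when $s/(1-s)>D$, so the marginal exponents are as prescribed.

For $0\le\theta\le\min\{D_2,D_3\}$, let the strings share $\lfloor\theta L\rfloor$ bits, with the other bits independent. The marginals do not change, and $D_{23}=D_2+D_3-\theta$. $\square$

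### B.2 Proof of Theorem 3.2

*Step 1: finite rank.* Suppose $\Phi_3$ takes values in $\mathbb R^m$, and let $\mu$ be any finite measure on pairs. Define the matrix measure $\mathsf M(B)=\int_{u\in B}\Phi_3\Phi_3^*\,d\mu$, and let $M$ be the density of its absolutely continuous part. We show that
$$
\frac{\Gamma(k_2k_3,t\mu)}{\kappa t^s}\to W(\mu):=c_2\int\operatorname{tr}M(u)^s\,du.\tag{S.6}
$$

The covariance operator is $S[\mathsf M]=\int\Phi_2\Phi_2^*\otimes\mathsf M(du)$. Every positive matrix is dominated by its trace times the identity. By Lemma A.2 and subadditivity, the singular part of $\mathsf M$ therefore changes $\Gamma(tS[\mathsf M])$ by $o(t^s)$.

For two positive matrix densities, $M\preceq M'+\|M-M'\|I$. The same lemma gives
$$
\big|\Gamma(tS[M])-\Gamma(tS[M'])\big|\le Cm\,t^s\Big(\int\|M-M'\|\,du\Big)^s .
$$
The proposed limit is also continuous in $L^1$, because $|\operatorname{tr}M^s-\operatorname{tr}M'^s|\le m\|M-M'\|^s$. We may thus assume that $M$ equals a constant matrix $M_l\preceq aI$ on each cube $V_l$ of a finite dyadic partition.

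Put $S_l=\int_{V_l}\Phi_2\Phi_2^*\,du$, so that $S[M]=\sum_lS_l\otimes M_l$. By Lemma A.1,
$$
0\le\delta\big((tS_l\otimes M_l)_l\big)\le m\,\delta\big((atS_l)_l\big)=o(t^s).
$$
The last equality is Widom's theorem for the $V_l$ and for the whole cube, whose leading terms cancel. Diagonalizing $M_l$ gives
$$
\Gamma(tS_l\otimes M_l)=\big(\kappa c_2\operatorname{vol}(V_l)\operatorname{tr}M_l^s+o(1)\big)t^s .
$$
Summing over $l$ proves (S.6).

For later use, note that $W(\mu)$ is additive over partitions of the cube of the Sobolev kernel. By Jensen's inequality it also satisfies $W(\mu)\le C_m|\mu|^s$.

*Step 2: general rank.* Let $\Pi$ project onto the first $m$ eigenvectors of $\Sigma_3$, whose eigenvalues are $\beta_j$. Split $k_3$ using $\Pi$ and $I-\Pi$. By (S.3), the second part changes $\Gamma(t\Sigma)$ by at most $Ct^s\sum_{j>m}\beta_j^s$. By (S.6), the first part has constant
$$
c_2\int\rho_2^s\operatorname{tr}(\Pi\Sigma_{3|u}\Pi)^s\,du .
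$$
As $m\to\infty$, the eigenvalues of these compressions increase to those of $\Sigma_{3|u}$. The constants therefore increase to $W_2$, and they are bounded by (S.3). Let $t\to\infty$ and then $m\to\infty$. $\square$

### B.3 Proof of Corollary 3.3

A positive operator of trace one satisfies $\operatorname{tr}A^s\ge1$, with equality exactly when it has rank one. Under independence, $\Sigma_{3|u}=\Sigma_3$. This proves part 1.

For uniform $U$, we have $\Omega=\mathbb E\operatorname{tr}\Sigma_{3|U}^s$. The Markov property gives $\Sigma_{3|U'}=\mathbb E[\Sigma_{3|U}\mid U']$. Part 2 follows from the concavity of $A\mapsto\operatorname{tr}A^s$ and Jensen's inequality, applied first to finite-dimensional compressions.

In part 3, $\rho_2^s$ is not proportional to $\rho_2$. Hence there is a bounded $\chi$ with $\int\chi\rho_2=0<\int\chi\rho_2^s$. For small $a>0$, the positive function $\eta=1+a\chi$ satisfies
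$$
\int\eta\rho_2=1,\qquad\int(\eta\rho_2)^s>\int\rho_2^s .
$$
Set $\Pr(X=x_1\mid U=u)=\varepsilon\eta(u)$ and $b=1-k_3(x_0,x_1)^2$. On the span of the two feature vectors, the covariance operator with weights $1-p,p$ has trace one and determinant $bp(1-p)$. The trace of its $s$-th power is $1+(bp)^s+O(p)$. Therefore
$$
\Omega-\operatorname{tr}\Sigma_3^s=(b\varepsilon)^s\Big(\frac{\int(\eta\rho_2)^s}{\int\rho_2^s}-1\Big)+O(\varepsilon),
$$
which is positive for small $\varepsilon$. $\square$

### B.4 Proof of Theorem 3.4

If $\mu$ is carried by a compact null set $F$, then (S.4) gives
$$
\Gamma(k_2k_3,t\mu)\le Ct^s\Big(1+\sum_{r\le s\log_2t}v_r(F)^{1-s}\Big)=o(t^s\log t).
$$
By inner regularity and (S.5), the singular part of $P$ is negligible. The bound (S.5) also lets us approximate $\rho_{23}$ in $L^1$, as in Section B.2. We may therefore assume that $\rho_{23}$ is constant on each cell $V\times V'$ of a finite dyadic partition.

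Lebesgue measure on such a cell has covariance operator $S\otimes S'$. Put $a=c_2\operatorname{vol}(V)$ and $a'=c_3\operatorname{vol}(V')$. By Widom's theorem, $\Gamma(tS)\sim\kappa at^s$, and the eigenvalues of $S'$ satisfy $\beta_j^s\sim a'/j$. We have
$$
\Gamma(tS\otimes S')=\sum_j\Gamma(t\beta_jS).
$$
For fixed $L$, the terms with $t\beta_j\le L$ sum to $O_L(t^s)$ by the trace bound. Each remaining term equals $\kappa a(t\beta_j)^s$ up to a relative error that tends to zero as $L\to\infty$. Since $\sum_{t\beta_j>L}\beta_j^s\sim a's\log t$,
$$
\Gamma(tS\otimes S')\sim\kappa s\,c_2c_3\operatorname{vol}(V\times V')\,t^s\log t .
$$

This formula also applies to the whole cube. So $\delta=o(t^s\log t)$ when all cells have the same weight. By Lemma A.1, the same holds for any fixed nonnegative weights. The contributions of the cells therefore add, and a weight $w$ multiplies a contribution by $w^s$. $\square$

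### B.5 Proof of Theorem 3.5

*Step 1: removing the doubly high frequencies.* Thinness and (S.4) give $\Gamma(t\Sigma)\le Ct^s$, so $N(\lambda)=O(\lambda^{-s})$. Fix $J$. Let $T_2$ and $T_3$ be the integral operators on $L^2(P)$ with kernels $k_2k_3^{<J}$ and $k^*:=k_2^{<J}k_3$. We have the identity
$$
k_2k_3+k_2^{<J}k_3^{<J}=k_2k_3^{<J}+k_2^{<J}k_3+k_2^{\ge J}k_3^{\ge J}.
$$
The second kernel on the left has finite rank. Subadditivity and (S.4) imply
$$
\big|\Gamma(t\Sigma)-\Gamma(tT_2+tT_3)\big|\le\eta_Jt^s+O_J(\log t),\qquad\eta_J\to0.\tag{S.7}
$$
By (S.6), $\Gamma(tT_i)/(\kappa t^s)$ has a limit $W_i^J$ for $i=2,3$. These limits increase to $W_i$ as $J\to\infty$. They are bounded because $\Gamma(tT_i)\le\Gamma(t\Sigma)$.

*Step 2: parts 1 and 3.* Subadditivity gives the upper endpoint. For $0<\theta<1$, concavity gives
$$
\Gamma(tT_2+tT_3)\ge\theta\,\Gamma(tT_2/\theta)+(1-\theta)\,\Gamma\big(tT_3/(1-\theta)\big).
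$$
The lower limit in part 1 is thus at least $\theta^{1-s}W_2+(1-\theta)^{1-s}W_3$. Its supremum over $\theta$ is the lower endpoint. In part 3 we have $T_2=T_3$, so (S.7) gives the constant $2^sW_2$.

*Step 3: reduction of part 2.* Let $Q_u$ be the orthogonal projection in $L^2(P(\cdot\mid u))$ onto the span of the finitely many coordinates of $\Pi_J\Phi_3$. Let $Q$ act on $L^2(P)$ by applying $Q_u$ for each $u$. The range of $T_2$ lies in that of $Q$, so $(I+tT_2)^{-1}\succeq I-Q$. Hence
$$
\begin{aligned}
\Gamma(tT_2+tT_3)&=\Gamma(tT_2)+\Gamma\big(tT_3^{1/2}(I+tT_2)^{-1}T_3^{1/2}\big)\\
&\ge\Gamma(tT_2)+\Gamma\big(tT_3^{1/2}(I-Q)T_3^{1/2}\big)\\
&\ge\Gamma(tT_2)+\Gamma(tT_3)-\Gamma(tQT_3Q).
\end{aligned}
$$
By (S.7), it suffices to prove for each $J$ that
$$
N(\lambda;QT_3Q)=o(\lambda^{-s}).\tag{S.8}
$$

*Step 4: localization in $x$.* Partition the $x$-cube into equal dyadic cubes $V_l$. Let $E_l$ be multiplication by $\mathbf 1_{V_l}(x)$, and put $T'=\sum_lE_lT_3E_l$. We apply (S.6) to $k^*$, with $k_3$ as the Sobolev kernel. Additivity of $W(\cdot)$ gives $\Gamma(tT')-\Gamma(tT_3)=o(t^s)$.

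Consider
$$
Z=(I+tT')^{-1/2}(I+tT_3)(I+tT')^{-1/2}.
$$
The operator $(I+tT')^{-1}$ is block diagonal, while $T_3-T'$ has zero diagonal blocks. Thus $\operatorname{tr}(Z-I)=0$, and the eigenvalues $z_i$ of $Z$ satisfy
$$
\sum_i(z_i-1-\log z_i)=\Gamma(tT')-\Gamma(tT_3)=o(t^s).
$$
All summands are nonnegative, so only $o(t^s)$ of the $z_i$ exceed $2$. As quadratic forms, $tT_3\le I+2tT'$ therefore holds on a subspace of codimension $o(t^s)$. The min-max principle on the range of $Q$ gives
$$
N(3/t;QT_3Q)\le N(1/t;QT'Q)+o(t^s).\tag{S.9}
$$

*Step 5: using the absence of atoms.* Let $w(u)=\max_l\|E_lQ_uE_l\|\le1$. Then $E_lQE_l$ is dominated by multiplication by $w(u)\mathbf 1_{V_l}(x)$, so
$$
\Gamma(tQT'Q)\le\sum_l\Gamma\big(tT_3^{1/2}E_lQE_lT_3^{1/2}\big)\le\sum_l\Gamma\big(k^*,t\,w\mathbf 1_{V_l}P\big)=\big(\kappa W(wP)+o(1)\big)t^s .
$$
Together with (S.9), this yields
$$
\limsup_{\lambda\downarrow0}\lambda^sN(\lambda;QT_3Q)\le C_J\,\big(\mathbb E\,w(U)\big)^s,
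$$
where $C_J$ does not depend on the partition.

For almost every $u$, the set function $B\mapsto\operatorname{tr}(\mathbf 1_BQ_u\mathbf 1_B)$ is a finite measure that is absolutely continuous with respect to $P(\cdot\mid u)$. It is therefore atomless. By compactness, its largest value on a cell tends to zero as the partition is refined. That value bounds $w(u)$. Dominated convergence gives $\mathbb E\,w(U)\to0$, which proves (S.8). $\square$

### B.6 Proof of Theorem 3.6

Let $R(t)=t^s\log t$ in the case of Theorem 3.4, and $R(t)=t^s$ otherwise. Then $N(1/t)\sim WR(t)$. Write $P_n$ for the empirical measure.

*Step 1: uniform integrability.* Put $\psi_t=t^{1/2}(I+t\Sigma)^{-1/2}\Phi$ and $\ell_t=\|\psi_t\|^2$. For an event $E$, let $\Sigma_E=\int_E\Phi\Phi^*dP\preceq\Sigma$. Then
$$
\int_E\ell_t\,dP=\operatorname{tr}\big[t\Sigma_E(I+t\Sigma)^{-1}\big]\le\operatorname{tr}\big[t\Sigma_E(I+t\Sigma_E)^{-1}\big]\le\Gamma(t\Sigma_E).
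$$
Suppose $P(E)\le a\le1$ and $t\ge2$. In the case of Theorem 3.2, (S.3) bounds the right side by $CR(t)\sum_j\min\{\beta_j,Ca\}^s$, where $\beta_j$ are the eigenvalues of $\Sigma_3$. In the other cases, (S.4) or (S.5) bounds it by $CR(t)a^s$. Both coefficients are finite and tend to zero with $a$. Hence the family $\{\ell_t/R(t):t\ge2\}$ is uniformly integrable.

*Step 2: empirical eigenvalues.* Take $t=1/\lambda_j$, so that $j\sim WR(t)$. Split $\Delta=(P_n-P)\psi_t\psi_t^*$ as $\Delta_0+\Delta_1$, according to whether $\ell_t\le Lj$ or $\ell_t>Lj$. By Step 1,
$$
\mathbb E\|\Delta_0\|_{\mathrm{HS}}^2\le CLj^2/n,\qquad\mathbb E\|\Delta_1\|_{\mathrm{tr}}\le\varepsilon_Lj,
$$
where $\varepsilon_L\to0$ as $L\to\infty$.

Fix $\eta\in(0,1)$, and let $m$ be the number of eigenvalues of $\Delta$ outside $[-\eta,\eta]$. Then
$$
m\le4\eta^{-2}\|\Delta_0\|_{\mathrm{HS}}^2+2\eta^{-1}\|\Delta_1\|_{\mathrm{tr}},
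$$
so $m/j\to0$ in probability. The operator $\hat\Sigma=P_n\Phi\Phi^*$ has the same nonzero eigenvalues as the Gram matrix, and
$$
I+t\hat\Sigma=(I+t\Sigma)^{1/2}(I+\Delta)(I+t\Sigma)^{1/2}.
$$
On the event $m<j$, the min-max principle gives
$$
(1-\eta)(1+t\lambda_{j+m})\le1+t\hat\lambda_j\le(1+\eta)(1+t\lambda_{j-m}).
$$
Regular variation of $N$ implies $t\lambda_{j\pm m}\to1$ in probability. Since $\eta$ is arbitrary, part 1 follows.

*Step 3: Pinsker's weights.* Let $e_j$ be the $L^2(P)$-orthonormal eigenfunctions. In $L^2(P)$, the unit ball of $\mathcal H$ is the ellipsoid $\{\sum_j\theta_je_j:\sum_j\theta_j^2/\lambda_j\le1\}$. Put $w_j=(1-\tau/\sqrt{\lambda_j})_+$, where $\tau>0$ solves
$$
\tau^2=\frac{\sigma^2}{n}\sum_jw_j(1-w_j).
$$
A solution exists because the right side divided by $\tau^2$ decreases continuously from infinity to zero. Also $\tau\to0$ as $n\to\infty$.

Let $r_n=(\sigma^2/n)\sum_jw_j$. Regular variation gives
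$$
\sum_jw_j\sim\frac{N(\tau^2)}{1+2s},\qquad\sum_jw_j(1-w_j)\sim\frac{s\,N(\tau^2)}{(1+s)(1+2s)}.
$$
Thus $r_n\sim(1+s)\tau^2/s$. Solving for $\tau$ shows that $r_n$ has the asymptotic value stated in part 2. It remains to prove $\mathcal R_n\sim r_n$.

*Step 4: upper bound.* Functions in the unit ball are uniformly bounded. Use $\lceil\sqrt n\rceil$ observations to estimate the first $\lceil n^{1/4}\rceil$ coefficients by sample means, and clip the resulting function to this uniform bound. The pilot estimator $\tilde h$ so obtained is bounded and satisfies $\sup_h\mathbb E\|\tilde h-h\|^2\to0$.

From the other $n'\sim n$ observations, form
$$
\hat\theta_j=\langle\tilde h,e_j\rangle+P_{n'}[(y-\tilde h)e_j],\qquad\hat h=\sum_jw_j\hat\theta_je_j .
$$
Given the pilot, each $\hat\theta_j$ is unbiased. The squared bias of $\hat h$ is at most $\tau^2$, so
$$
\mathbb E\|\hat h-h\|^2\le\tau^2+\frac{\sigma^2}{n'}\sum_jw_j^2+\frac1{n'}\,\mathbb E\int(h-\tilde h)^2\sum_jw_j^2e_j^2\,dP .
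$$
The first two terms sum to $(1+o(1))r_n$. Since $\ell_t=\sum_j\frac{t\lambda_j}{1+t\lambda_j}e_j^2$, we have $\sum_jw_j^2e_j^2\le2\ell_{\tau^{-2}}$. By Step 1 and the boundedness and consistency of the pilot, the last term is $o(R(\tau^{-2})/n)=o(r_n)$, uniformly in $h$.

*Step 5: lower bound.* Put $a_j=(\sigma^2/n)\,w_j/(1-w_j)$. For the finitely many $j$ with $w_j>0$, take independent priors $\theta_j\sim\mathcal N(0,(1-\varepsilon)a_j)$. Set the other coefficients to zero, and let $B$ be the prior covariance matrix.

Given the design, the posterior covariance is $(B^{-1}+nG/\sigma^2)^{-1}$, where $G_{jl}=P_n[e_je_l]$ and $\mathbb EG=I$. The trace of the inverse is convex, so the Bayes risk is at least
$$
\operatorname{tr}(B^{-1}+nI/\sigma^2)^{-1}\ge(1-\varepsilon)r_n .
$$

We have $\sum_ja_j/\lambda_j=1$ and $\max_ja_j/\lambda_j=O(1/N(\tau^2))$. Bernstein's inequality for weighted chi-square variables shows that the prior mass outside the ellipsoid is at most $\exp(-c_\varepsilon N(\tau^2))$ for some $c_\varepsilon>0$.

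By projection, we may restrict attention to estimators with values in the ellipsoid. The prior fourth moment of $\|\theta\|$ is bounded. By the Cauchy–Schwarz inequality, the complement of the ellipsoid therefore contributes at most $C\exp(-c_\varepsilon N(\tau^2)/2)$ to the average risk. This is $o(r_n)$, because $N(\tau^2)$ grows at least as a positive power of $n$. Hence $\mathcal R_n\ge(1-\varepsilon-o(1))r_n$, and letting $\varepsilon\downarrow0$ completes the proof. $\square$
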